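# On the Path Length and the Number of Iterations of the Mean Shift Algorithm with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean shift (MS) algorithm climbs a kernel density estimate by repeated weighted averaging. With the Gaussian kernel its iterates are known to converge, but the known rates depend on the data set. The classical uniform estimate allows order $\varepsilon^{-2}$ steps of length at least $\varepsilon h$, where $h$ is the bandwidth. We prove a quantitative convergence theorem for arbitrary data in a ball of radius $\rho h$ in $\mathbb R^D$. Put $m=\max\{2,\min\{D,\lfloor\rho^2\rfloor\}\}$. The steps of length at least $\varepsilon h$ have total length $O(h\log^{m-2}(1/\varepsilon))$, so their number is $O(\varepsilon^{-1}\log^{m-2}(1/\varepsilon))$. The constants depend only on $m$ and $\rho$. If $D\ge m$ and $\rho^2>m$, both bounds are optimal up to a power of $\log\log(1/\varepsilon)$. In particular, the length of the whole path is bounded independently of the data, the sample size and the dimension when $\rho<\sqrt3$, and $\sqrt3$ cannot be increased.

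*Keywords:* Mean Shift Algorithm, Gaussian Kernel, Convergence, Path Length, Iteration Complexity, Near-Critical Values.

## 1. Introduction

Modes of a probability density function (pdf) are natural cluster centers. The mean shift (MS) algorithm of Fukunaga and Hostetler [1] searches for the modes of a kernel estimate of the pdf by repeatedly replacing the current point with a weighted average of the observations. After the work of Cheng [2] and of Comaniciu and Meer [3], it became a standard tool in clustering and image analysis.

Aliyari Ghassabeh [4] proved that the mode estimate sequence converges if the estimated pdf has isolated stationary points. For the Gaussian kernel he verified this hypothesis when the data lie in a ball of radius smaller than the bandwidth $h$. Convergence has since been established for every bandwidth [6, 7]. These theorems treat one data set at a time. They do not say how far the sequence can travel, or how long the algorithm can run, as the data vary and the sample grows.

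In this paper we answer both questions for data in a ball of radius $\rho h$, with no hypothesis on the stationary points. We first bound the set of values that an analytic function takes where its gradient is small. We then show that a Gaussian estimate reduces locally to a function of $m=\max\{2,\min\{D,\lfloor\rho^2\rfloor\}\}$ variables, which is never close to a constant. It follows that the first $J$ steps have total length $O(h\log^{m-2}J)$, where the classical bound is $O(h\sqrt J)$. It also follows that the algorithm with threshold $\varepsilon h$ stops after $O(\varepsilon^{-1}\log^{m-2}(1/\varepsilon))$ iterations, where the classical bound is $O(\varepsilon^{-2})$. Finally, we construct data sets showing that the exponent $m-2$ is exact when $D\ge m$ and $\rho^2>m$.

Section 2 recalls the algorithm, and Section 3 discusses earlier work. Section 4 contains the convergence theorem and the lower bound. Section 5 concludes, and the lemmas are proved in the Appendix.

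## 2. Mean shift algorithm

Let $x_1,\dots,x_n\in\mathbb R^D$ be the data. Let $k$ be a differentiable kernel profile with $g=-k'>0$. The estimated pdf $\hat f(y)$ is proportional to $\sum_i k(\|y-x_i\|^2/h^2)$. From a point $y_1$ in the convex hull of the data, usually a data point, the algorithm computes
$$
y_{j+1}=\frac{\sum_i x_i\,g(\|y_j-x_i\|^2/h^2)}{\sum_i g(\|y_j-x_i\|^2/h^2)}. \tag{1}
$$
We write
$$
\delta_j=\|y_{j+1}-y_j\|/h,\qquad \Lambda(\varepsilon)=\log(e+1/\varepsilon).
$$
In practice the iteration is stopped once $\delta_j$ falls below a threshold $\varepsilon$.

Throughout, the data lie in a closed ball of radius $\rho h$. In the proofs we translate and rescale, so that $h=1$ and this ball is $\mathcal B=\{\|x\|\le\rho\}$.

The Gaussian kernel has $k(u)=e^{-u/2}$. For a probability measure $\nu$ on $\mathcal B$, define
$$
F(y)=\log\int e^{\langle x,y\rangle}d\nu(x)-\frac{\|y\|^2}{2},\qquad T(y)=y+\nabla F(y). \tag{2}
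$$
If $\nu$ gives $x_i$ a weight proportional to $e^{-\|x_i\|^2/2}$, then $F-\log\hat f$ is constant and (1) reads $y_{j+1}=T(y_j)$. In particular, $\delta_j=\|\nabla F(y_j)\|$.

Let $\nu_y$ be the probability measure proportional to $e^{\langle x,y\rangle}d\nu(x)$. Then $T(y)\in\mathcal B$ is its mean, and the derivative $T'(y)$ is its covariance. Hence
$$
T'(y)\succeq0,\qquad \operatorname{tr}T'(y)\le\rho^2. \tag{3}
$$
So $T$ is $\rho^2$-Lipschitz and $\nabla^2F\succeq-I$. Since $-3\rho^2/2\le F\le\rho^2/2$ on $\mathcal B$, we obtain
$$
F(y_{j+1})\ge F(y_j)+\frac{\delta_j^2}{2},\qquad \sum_j\delta_j^2\le4\rho^2. \tag{4}
$$

## 3. Limitations of the previous results

An ascent inequality of the form (4) goes back to [3]. It holds uniformly over all data sets. It shows that at most $4\rho^2\varepsilon^{-2}$ steps have $\delta_j\ge\varepsilon$, and that $\sum_{j\le J}\delta_j\le2\rho\sqrt J$. As pointed out in [4, 5], it does not imply convergence.

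The authors of [4, 5] obtain convergence by assuming that the stationary points are isolated or finite in number. The sufficient condition in [4] is $\rho<1$, in which case (3) shows that $T$ is a contraction. Pal [8] extended the large-bandwidth argument to other kernels. Wang [9] recently proved that Gaussian mixtures with a common covariance have finitely many stationary points, and this was extended to all Gaussian mixtures in [10, 11]. So the hypothesis in [4] always holds for the Gaussian kernel. However, the convergence proof in [4] uses the smallest distance between two stationary points, which has no uniform lower bound.

Yamasaki and Tanaka used the Łojasiewicz inequality to prove convergence for analytic kernels [6] and for subanalytic kernels with Lipschitz gradient [7], the profile being convex and non-increasing. They also obtained finite path length and convergence rates. Related length bounds for the gradient method are in [12]. The constants in these results depend on the function being optimized. Theorem 3 below shows that the path length can in fact be arbitrarily large for fixed $D$, $h$ and $\rho$. For general $\rho$, we know of no earlier bound that is independent of the sample size and improves on the order $\varepsilon^{-2}$.

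The work closest in method is that of D'Acunto and Kurdyka [13]. They bound the length of gradient trajectories of a polynomial of degree $d$ in the unit ball of $\mathbb R^D$ by $O(d^{D-1})$. To do so, they compare a trajectory with the curve on which the gradient is smallest in each level set; see also [14]. We use this idea, together with Yomdin's idea of measuring near-critical values [15]. Polynomial approximation alone suggests the exponent $D-1$ for the logarithm. To reach $m-2$, we randomize the comparison curve and estimate its mean length by pluripotential theory.

## 4. Theoretical results for the path length and the number of iterations

We begin with an estimate for general analytic functions. We then prepare its application to the Gaussian kernel, prove the convergence theorem, and show that it is sharp.

### 4.1. Values at nearly stationary points

Let $G$ be real analytic near a compact set $X\subset\mathbb R^m$. For $c\in G(X)$ and $t\ge0$, put
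$$
\psi(c)=\min\{\|\nabla G(\xi)\|:\xi\in X,\ G(\xi)=c\},\qquad E(t)=\{c\in G(X):\psi(c)\le t\}.
$$
The set $E(t)$ is compact, and we write $|E(t)|$ for its Lebesgue measure. For $\varepsilon\ge0$, define
$$
I_\varepsilon(G,X)=\int_{G(X)}\frac{dc}{\max\{\psi(c),\varepsilon\}}=\int_\varepsilon^\infty\frac{|E(t)|}{t^2}\,dt. \tag{5}
$$
The two integrals agree by Fubini's theorem. This quantity is monotone and subadditive in $X$. It scales as $I_\varepsilon(G,\lambda X)=\lambda I_{\lambda\varepsilon}(G(\lambda\,\cdot),X)$ for $\lambda>0$.

Let $Q=[-1,1]^m$, $S=\sum_{b=1}^m(\partial_bG)^2$ and $\theta\in Q$. Consider the triples $\omega=(\Phi,a,i)$ in which $\Phi$ is a relatively open face of $Q$ of positive dimension, possibly the interior, and $a,i$ are indices of coordinates that vary on $\Phi$. We allow $a=i$. For every coordinate $b\ne a$ that varies on $\Phi$, form the equation
$$
A_b-\theta_bB=0,\quad\text{where}\quad A_b=\partial_bS\,\partial_aG-(\partial_aS-\theta_aS)\,\partial_bG,\quad B=S\,\partial_aG. \tag{6}
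$$
On the slice $\Phi\cap\{\xi_i=u\}$ this system has $\dim\Phi-1$ equations and as many unknowns. Let $Z(\omega,u,\theta)$ be the set of its solutions that satisfy $\partial_aG\ne0$ and are nondegenerate, meaning that the Jacobian is invertible. If $\Phi$ is an edge, the system is empty and $Z$ has at most one point.

**Lemma 1.** *Let $m\ge1$, $\varepsilon\ge0$, and let $G$ be real analytic near $Q$. For almost every $\theta\in Q$,*
$$
I_\varepsilon(G,Q)\le\sqrt m\,e^m\sum_\omega\int_{-1}^1\ \sum_{\xi\in Z(\omega,u,\theta)}\min\Big\{1,\frac{|\partial_aG(\xi)|}{\varepsilon}\Big\}\,du.
$$
*For $\varepsilon=0$ the minimum is read as $1$.*

We count the solutions with two classical results. We normalize $dd^c$ so that $dd^c\log|w|$ is the unit mass at $0\in\mathbb C$.

**Lemma 2** (Khovanskii [16]). *Consider $l$ equations in $l$ real unknowns. Suppose that each is a polynomial of degree at most $d$ in the unknowns and in $n$ fixed exponentials of linear forms. Then there are at most $d^{\,l}(dl+1)^n2^{n(n-1)/2}$ nondegenerate solutions.*

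**Lemma 3** (Chern–Levine–Nirenberg inequality [17, Ch. III, §3]). *Let $K_1,K_2$ be compact subsets of a domain in $\mathbb C^l$, with $K_1$ in the interior of $K_2$. Let $\Theta$ be a closed positive current and let $v_1,\dots,v_p$ be locally bounded plurisubharmonic functions on the domain. Then $dd^cv_1\wedge\dots\wedge dd^cv_p\wedge\Theta$ is positive, and its mass on $K_1$ is at most $C_{K_1,K_2}\prod_b\sup_{K_2}|v_b|$ times the mass of $\Theta$ on $K_2$.*

The next lemma follows from Lemma 3. Its point is that $l$ equations cost only $l-1$ factors of $\Lambda(t)$, provided $B$ is not small everywhere.

**Lemma 4.** *Let $l\ge1$. Let $A_1,\dots,A_l,B$ be holomorphic and bounded by $M$ on the polydisc of radius $3$ about $0\in\mathbb C^l$, and real at real points. Let $z_0\in[-1,1]^l$ satisfy $B(z_0)\ne0$, and let $t>0$. For $\theta$ uniform on $[-1,1]^l$, the expected number of nondegenerate solutions of*
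$$
A_b-\theta_bB=0\qquad(1\le b\le l)
$$
*in $[-1,1]^l\cap\{|B|\ge t\}$ is at most $C(l,M)\,\Lambda(|B(z_0)|)\,\Lambda(t)^{l-1}$.*

Lemmas 1 and 4 give the main analytic estimate.

**Lemma 5.** *Let $m\ge2$, and let $X$ be the closed unit ball of $\mathbb R^m$. Let $G$ be holomorphic and bounded by $M$ on the ball of radius $5\sqrt m$ about $0\in\mathbb C^m$, and real at real points. If $\max_X\|\nabla G\|\ge\kappa>0$, then*
$$
I_\varepsilon(G,X)\le C(m,M,\kappa)\,\Lambda(\varepsilon)^{m-2}\qquad\text{for all }\varepsilon>0.
$$

### 4.2. Reduction of the dimension for the Gaussian kernel

Fix $\rho>0$ and an integer $m\ge2$, and suppose that
$$
D\le m\qquad\text{or}\qquad\rho^2<m+1. \tag{7}
$$
To treat all dimensions together, we regard $\mathbb R^D$ as a subspace of $\ell^2$, with coordinates $x^{(1)},x^{(2)},\dots$. We now let $\mathcal B$ be the closed ball of radius $\rho$ in $\ell^2$. Formulas (2)–(4) remain valid.

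Let $\mathcal P$ be the set of Borel probability measures $\nu$ on $\mathcal B$ such that
$$
\int\langle x,v\rangle^2d\nu(x)\le\rho^2\sum_i\frac{(v^{(i)})^2}{i}\qquad\text{for all }v\in\ell^2. \tag{8}
$$
If $\rho^2\ge m+1$, we also require $\nu$ to be supported in the span of the first $m$ coordinates.

The measure attached to a data set satisfying (7) belongs to $\mathcal P$ after an orthogonal change of coordinates in $\mathbb R^D$. Indeed, if its second moment matrix is diagonal with decreasing entries, then the $i$th entry is at most $\rho^2/i$.

In its weak topology $\mathcal B$ is compact and metrizable, and the conditions defining $\mathcal P$ are closed. Hence $\mathcal P$ is sequentially compact for the corresponding weak convergence of measures.

For $y\in\mathcal B$ we have $d\nu_y/d\nu\le e^{2\rho^2}$. Thus $\langle T(y),v\rangle^2$ is at most $e^{2\rho^2}$ times the right side of (8). By duality,
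$$
T(\mathcal B)\subset\mathcal K:=\Big\{y\in\mathcal B:\sum_i i\,(y^{(i)})^2\le\rho^2e^{2\rho^2}\Big\}. \tag{9}
$$
The set $\mathcal K$ is compact in norm and does not depend on $\nu$.

Put $q=\rho^2/(m+1)$ if $\rho^2<m+1$, and $q=0$ otherwise. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T'(y)$. Then
$$
\lambda_1\cdots\lambda_{m+1}\le q^{m+1},\qquad\text{and hence}\qquad\lambda_{m+1}\le q<1. \tag{10}
$$
In the first case this follows from (3) and the inequality of arithmetic and geometric means. In the second case $T'(y)$ has rank at most $m$.

The bound on $\lambda_{m+1}$ permits a Lyapunov–Schmidt reduction to $m$ variables with uniform constants.

**Lemma 6.** *There are $r,t_0>0$ and $K\ge1$, depending only on $m$ and $\rho$, with the following property. Let $\nu\in\mathcal P$, and let $p\in\mathcal B$ satisfy $\|\nabla F(p)\|\le t_0$. Let $V$ be spanned by $m$ leading orthonormal eigenvectors of $T'(p)$. Then there is a holomorphic map $\eta$ from the ball $\|\xi\|<10\sqrt m\,r$ in the complexification of $V$ to the complexification of $V^\perp$, real at real points, such that*
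$$
\sigma(\xi)=p+\xi+\eta(\xi),\qquad G=F\circ\sigma
$$
*satisfy the following.*

*(i) $G$ is holomorphic, $|G|\le K$ and $\nabla G=(\nabla F)\circ\sigma$. Moreover, $\|\sigma'\|\le K$ and $\|\nabla^2G\|\le K$ for $\|\xi\|\le2r$.*

*(ii) Let $y$ be real with $\|y-p\|\le r$. Let $\xi$ be the projection of $y-p$ on $V$, and let $t=\|\nabla F(y)\|$. Then*
$$
\|y-\sigma(\xi)\|\le Kt,\qquad\|\nabla G(\xi)\|\le Kt,\qquad|G(\xi)-F(y)|\le Kt^2.
$$

The bound on the product in (10) prevents $G$ from being nearly constant. The proof uses contraction of volumes, as in the higher-dimensional forms of Bendixson's criterion [18].

**Lemma 7.** *There is $\kappa>0$, depending only on $m$ and $\rho$, such that every function $G$ in Lemma 6 satisfies*
$$
\max\{\|\nabla G(\xi)\|:\xi\in V,\ \|\xi\|\le r\}\ge\kappa.
$$

### 4.3. Convergence with bounds that are uniform in the data

Part (a) of the following theorem is the main result. Part (b) makes the known finiteness of the path length explicit.

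**Theorem 1.** *Let $x_1,\dots,x_n\in\mathbb R^D$ lie in a ball of radius $\rho h$, and let $\{y_j\}$ be a mode estimate sequence for the Gaussian kernel with bandwidth $h$.*

*(a) Let $m\ge2$ be an integer such that $D\le m$ or $\rho^2<m+1$. There is a constant $C$, depending only on $m$ and $\rho$, such that*
$$
\sum_{j:\ \delta_j\ge\varepsilon}\delta_j\le C\,\Lambda(\varepsilon)^{m-2}\qquad\text{for all }\varepsilon>0. \tag{11}
$$

*(b) With an absolute constant $C_0$,*
$$
\sum_{j\ge1}\delta_j\le(\rho+\rho^3)\,(C_0n)^n\,2^{n^2/2}.
$$
*In particular, $\{y_j\}$ converges to a stationary point of $\hat f$.*

*Proof.* (a) We may assume that $\nu\in\mathcal P$. Put $t_*=\min\{t_0,\ r/2,\ \kappa/(2K)\}$. The first step has length at most $2\rho$. By (4), the steps with $\delta_j>t_*$ have total length at most $4\rho^2/t_*$.

Consider the points $y_j$ with $j\ge2$ and $\delta_j\le t_*$. They lie in $\mathcal K$ by (9). Choose a maximal $r$-separated subset of them. By compactness of $\mathcal K$, its cardinality is bounded in terms of $m$ and $\rho$. It therefore suffices to fix one point $p$ of this subset and to bound the contribution of
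$$
\mathcal J=\{j:\ \delta_j\le t_*,\ \|y_j-p\|\le r\}.
$$
Let $V$ and $G$ be given by Lemma 6 at $p$, and let $\xi_j$ be the projection of $y_j-p$ on $V$. Define $E(t)$ using $X=\{\xi\in V:\|\xi\|\le2r\}$. We claim that
$$
\sum_{j\in\mathcal J,\ \delta_j\le t}\delta_j^2\le14\,|E(2Kt)|\qquad(0<t\le2t_*). \tag{12}
$$

Let $j\in\mathcal J$ and $\delta_j\le t$. Then $\|\nabla G(\xi_j)\|\le Kt\le\kappa$. By Lemma 7, the ball of radius $r$ in $V$ contains a point where $\|\nabla G\|\ge\kappa$. Move from $\xi_j$ straight towards that point, and stop at the first point $\xi'$ where $\|\nabla G\|=Kt$. Then move a distance $t\le r$ in the direction of $\nabla G(\xi')$.

The whole path lies in $X$, and $\|\nabla G\|\le2Kt$ on it. Along the second segment $G$ increases by at least $Kt^2/2$. Hence $G(\xi_j)$ belongs to a component of $E(2Kt)$ of length at least $Kt^2/2$.

By Lemma 6(ii), the interval $[F(y_j),F(y_j)+\delta_j^2/2)$ lies within $3Kt^2/2$ of $G(\xi_j)$. It is therefore contained in the sevenfold enlargement of that component about its midpoint. These intervals are pairwise disjoint by (4), which proves (12).

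Now use the identity $\delta=2\delta^2\int_\delta^{2\delta}t^{-2}dt$. With (12) and (5), it gives
$$
\sum_{j\in\mathcal J,\ \delta_j\ge\varepsilon}\delta_j\le28\int_\varepsilon^\infty\frac{|E(2Kt)|}{t^2}\,dt\le56K\,I_\varepsilon(G,X).
$$
By Lemmas 6 and 7, the function $G(2r\,\cdot)$ satisfies the hypotheses of Lemma 5 with constants depending only on $m$ and $\rho$. This proves (11).

(b) By restricting to a subspace containing the data, we may assume that $D\le n$. Let $Q=[-1,1]^D$, and define $\psi$ for $F$ on $\rho Q$. By (3), $\|\nabla F\|\le(2+\rho^2)\delta_j$ on the segment $[y_j,y_{j+1}]$. On this segment $F$ takes every value between $F(y_j)$ and $F(y_{j+1})$. So (4) gives
$$
\delta_j\le2(2+\rho^2)\int_{F(y_j)}^{F(y_{j+1})}\frac{dc}{\psi(c)}.
$$
Summing, we get $\sum_j\delta_j\le2(2+\rho^2)\rho\,I_0(G,Q)$, where $G(\xi)=F(\rho\xi)$.

Put $H(\xi)=\int e^{\rho\langle x,\xi\rangle}d\nu(x)$. The functions $H\,\partial_aG$, $H^2S$ and $H^3\partial_bS$ are polynomials in $\xi$ and the $n$ exponentials $e^{\rho\langle x_i,\xi\rangle}$, of degrees at most $2$, $4$ and $5$. After multiplication by $H^4>0$, the equations (6) have degree at most $7$. By Lemma 2, each set $Z(\omega,u,\theta)$ has at most $(49n)^n2^{n^2/2}$ points.

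There are at most $3^nn^2$ triples $\omega$, so Lemma 1 gives the stated bound. The sequence is therefore Cauchy, and $\|\nabla F(y_j)\|=\delta_j\to0$ shows that its limit is stationary. □

**Corollary 1.** *Under the assumptions of Theorem 1(a), the following hold.*

1. *At most $C\varepsilon^{-1}\Lambda(\varepsilon)^{m-2}$ steps have $\delta_j\ge\varepsilon$.*
2. *For every $J$, we have $\sum_{j\le J}\delta_j\le1+C\log^{m-2}(e+J)$.*
3. *If $D\le2$ or $\rho<\sqrt3$, then $\sum_{j\ge1}\|y_{j+1}-y_j\|\le C(\rho)\,h$.*

*Proof.* The first statement is immediate from (11). For the second take $\varepsilon=1/J$. For the third take $m=2$ and let $\varepsilon\to0$. □

In a fixed dimension, Lemma 5 also applies to other kernels, such as the Student kernels.

**Theorem 2.** *Let $D\ge2$. Let the profile $k$ be convex and real analytic on $[0,\infty)$, with $k'<0$ and $k(u)\to0$ as $u\to\infty$. Then (11) holds with $m=D$ and a constant depending only on $k$, $D$ and $\rho$.*

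*Proof.* For a probability measure $\mu$ on $\mathcal B\subset\mathbb R^D$, put $f_\mu(y)=\int k(\|y-x\|^2)\,d\mu(x)$. For some $r_1>0$, these functions extend holomorphically, with a common bound, to the complex $r_1$-neighborhood of $\mathcal B$. Cover $\mathcal B$ by finitely many closed balls of radius $r_1/(5\sqrt D)$ centered in $\mathcal B$.

On each of these balls, $\max\|\nabla f_\mu\|$ is a weakly continuous function of $\mu$. It never vanishes, because $f_\mu$ is analytic, positive, and tends to zero at infinity. By compactness it has a positive lower bound. Lemma 5 and subadditivity now give $I_\varepsilon(f_\mu,\mathcal B)\le C\Lambda(\varepsilon)^{D-2}$, uniformly in $\mu$.

Let $\mu$ be the empirical measure of the data, and put $\bar g_j=\int g(\|y_j-x\|^2)\,d\mu\in[g(4\rho^2),g(0)]$. By (1) and the convexity of $k$,
$$
\nabla f_\mu(y_j)=2\bar g_j(y_{j+1}-y_j),\qquad f_\mu(y_{j+1})-f_\mu(y_j)\ge\bar g_j\delta_j^2.
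$$
The Hessians are uniformly bounded on $\mathcal B$, so $\|\nabla f_\mu\|\le C\delta_j$ on $[y_j,y_{j+1}]$. If $\delta_j\ge\varepsilon$, the interval $[f_\mu(y_j),f_\mu(y_{j+1})]$ therefore contributes at least a fixed multiple of $\delta_j$ to the first integral in (5). Summing over $j$ completes the proof. □

### 4.4. Sharpness of the bounds

We construct a Gaussian estimate with a long winding ridge that rises very slowly. The ridge is defined by Chebyshev polynomials, a device known from [13] and from Nesterov's Chebyshev–Rosenbrock function [19].

**Theorem 3.** *Let $D\ge m\ge2$ and $\rho^2>m$. There is $c>0$, depending only on $m$ and $\rho$, such that the following holds for all sufficiently small $\varepsilon$. There is a finite data set in a ball of radius $\rho h$ in $\mathbb R^D$ for which the Gaussian mode estimate sequence started at $x_1$ satisfies*
$$
\delta_j\ge\varepsilon\qquad\text{for all}\quad j\le\frac c\varepsilon\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{m-2}.
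$$

*Proof.* We may take $D=m$ and $h=1$. Constants depend only on $m$ and $\rho$. We first work with general measures in (2). They need not be normalized, since normalization does not change $T$.

*Step 1: a sphere of maxima.* Mix the uniform distributions on $\partial\mathcal B$ and on $\mathcal B$, with positive weights, so that the mixture $\nu_*$ satisfies $\int\|x\|^2d\nu_*>m$. Write
$$
\log\int e^{\langle x,y\rangle}d\nu_*=\Psi(\|y\|),\qquad\varphi(t)=\Psi'(t)/t.
$$
Then $\varphi(0+)>1$ and $\varphi(t)\le\rho/t$. So there is $t_1>0$ with $\varphi(t_1)>1$ and $\varphi'(t_1)<0$.

Put $\alpha=\varphi(t_1)^{-1/2}<1$ and $R=t_1/\alpha$, and let $\bar\nu$ be the image of $\nu_*$ under $x\mapsto\alpha x$. Its function $\bar F$ in (2) has radial derivative $t(\alpha^2\varphi(\alpha t)-1)$. On the sphere $\|y\|=R$ we therefore have
$$
\nabla\bar F=0,\qquad\nabla^2\bar F=-\beta\,yy^T
$$
for some $\beta>0$. This sphere consists of fixed points, so it lies in $\mathcal B$.

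*Step 2: a long curve on the sphere.* Let $d\ge2$ be an integer, and put $L=d^{m-2}$ and $a=R/\sqrt m$. We write $O_d(u)$ for a quantity bounded by $d^{Cd}u$. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and define
$$
P_i(y)=y^{(i+1)}/a-\mathsf T_d(y^{(i)}/a)\qquad(1\le i\le m-2).
$$
These polynomials vanish on the curve
$$
y^{(i)}=a\cos(d^{\,i-1}\vartheta)\quad(i<m),\qquad y^{(m)}=\Big(R^2-\sum_{i<m}(y^{(i)})^2\Big)^{1/2}\ge a,
$$
where $\pi/4\le\vartheta\le3\pi/4$. Its speed lies between $a/\sqrt2$ and $CL$. Let $\gamma:[0,\ell]\to\mathbb R^m$ be its parametrization by arc length. Then $\gamma''=O_d(1)$, and the variation of $y^{(m-1)}$ shows that $\ell\ge cL$.

*Step 3: turning the curve into a ridge.* Let $\chi(x)=\exp(-1/(\alpha^2\rho^2-\|x\|^2))$ for $\|x\|<\alpha\rho$, and $\chi=0$ elsewhere. This standard bump function is of Gevrey class $2$: its derivatives of order $l$ are bounded by $C^{l+1}(l!)^2$. Put
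$$
P=-\zeta\sum_{i=1}^{m-2}P_i^2-\tau y^{(1)},\qquad\zeta=d^{-C_1d},\qquad0\le\tau\le\zeta.
$$
The degree of $P$ is at most $2d$, and the absolute values of its coefficients sum to at most $C^d\zeta$. The measure $\bar\nu$ dominates a positive multiple of Lebesgue measure on the support of $\chi$. So for large $C_1$ we have $|P(-\partial)\chi|\,dx\le\bar\nu/2$, and
$$
\nu=\bar\nu+P(-\partial)\chi\,dx
$$
is a positive measure on $\mathcal B$. Integration by parts gives
$$
F=\bar F+\log(1+bP),\qquad b(y)=\frac{\int e^{\langle x,y\rangle}\chi(x)\,dx}{\int e^{\langle x,y\rangle}d\bar\nu(x)},\qquad|bP|\le\frac12.
$$
The function $b$ is smooth, positive and radial. Let $b_0$ be its value on the sphere of radius $R$. Writing $T_\tau$ for the map of $\nu$, we have on $\mathcal B$
$$
T_\tau=T_0+\tau\nabla W+O_d(\tau^2),\qquad W=\frac{-b\,y^{(1)}}{1-\zeta b\sum_iP_i^2}.
$$
The first two derivatives of $T_0$ and $W$ are $O_d(1)$.

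Along the curve, $w(s):=W(\gamma(s))=-ab_0\cos\vartheta$. Hence
$$
c_1/L\le w'\le C,\qquad w''=O_d(1),\qquad w(\ell)-w(0)\le C. \tag{13}
$$
Also $T_0(\gamma)=\gamma$, and
$$
T_0'(\gamma)=I-\beta\gamma\gamma^T-2\zeta b_0\sum_i\nabla P_i\nabla P_i^T.
$$

The vectors $\nabla P_1,\dots,\nabla P_{m-2},\gamma$ are orthogonal to $\gamma'$. Take them as the rows of a matrix. Deleting its first column leaves a triangular matrix whose entries are $O(d^2)$ and whose diagonal is bounded away from zero. So the rows span $(\gamma')^\perp$, and the least singular value is at least $cd^{-2(m-2)}$.

Since $T_0'\succeq0$ by (3), there is $M=d^{C_2d}$ such that $T_0'(\gamma)$ maps $(\gamma')^\perp$ to itself with norm at most $1-1/M$. We enlarge $C_2$ so that $\|\nabla W\|\le M$ as well.

*Step 4: the iterates follow the ridge.* Assume $0<\tau\le d^{-C_3d}$, with $C_3\ge1$ sufficiently large. Suppose that $s\le\ell/2$ and that $y\in\mathcal B$ has the form
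$$
y=\gamma(s)+z,\qquad z\perp\gamma'(s),\qquad\|z\|\le2M^2\tau. \tag{14}
$$
Taylor's formula gives
$$
T_\tau(y)=\gamma(s)+\tau w'(s)\gamma'(s)+\tilde z+O_d(\tau^2).
$$
Here $\tilde z$ is the sum of $T_0'(\gamma(s))z$ and the normal component of $\tau\nabla W(\gamma(s))$. Thus $\tilde z\perp\gamma'(s)$ and $\|\tilde z\|\le2M^2\tau-M\tau$.

For $0\le u\le2\tau w'(s)$,
$$
\langle T_\tau(y)-\gamma(s+u),\ \gamma'(s+u)\rangle=\tau w'(s)-u+O_d(\tau^2).
$$
By the intermediate value theorem, this vanishes at some $u=\tau w'(s)+O_d(\tau^2)$ in that range. For this $u$ we have $T_\tau(y)-\gamma(s+u)=\tilde z+O_d(\tau^2)$. So $T_\tau(y)$ has the form (14), with $s+u$ in place of $s$.

Taking the component of the step along $\gamma'(s)$, and using (13), we also get
$$
\|T_\tau(y)-y\|\ge\frac{c_1\tau}{2L},\qquad u\ge\frac{c_1\tau}{2L},\qquad w(s+u)-w(s)\ge\frac{u\,w'(s)}2\ge\frac{u^2}{4\tau}. \tag{15}
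$$

Start at $\gamma(0)$, and let $u_1,\dots,u_N$ be the increments of $s$ until it first exceeds $\ell/2$. By the Cauchy–Schwarz inequality, (13) and (15),
$$
(\ell/2)^2\le N\sum_ju_j^2\le CN\tau.
$$
Hence $N\ge cL^2/\tau$. Now choose
$$
d=\Big\lfloor\frac{\log(1/\varepsilon)}{2C_3\log\log(1/\varepsilon)}\Big\rfloor,\qquad\tau=\frac{4L\varepsilon}{c_1}.
$$
For small $\varepsilon$ we have $\tau\le\varepsilon^{1/2}\le d^{-C_3d}$, as required. The first $N\ge cL/\varepsilon$ steps then all have length at least $2\varepsilon$.

*Step 5: a finite data set.* The probability measure proportional to $e^{\|x\|^2/2}d\nu(x)$ is a weak limit of empirical measures of finite data sets in $\mathcal B$. Adding the point $x_1=\gamma(0)$ to each data set does not change the limit as $n\to\infty$. The corresponding MS maps converge pointwise to $T_\tau$ and are all $\rho^2$-Lipschitz. So their first $N$ iterates from $x_1$ converge to those of $T_\tau$. For large $n$, each of the first $N$ steps has length at least $\varepsilon$. □

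**Corollary 2.** *Consider the Gaussian kernel and all finite data sets in a ball of radius $\rho h$ in $\mathbb R^D$.*

1. *Let $D\ge2$, let $\rho^2>2$ not be an integer, and put $m=\min\{D,\lfloor\rho^2\rfloor\}$. As $\varepsilon\to0$, the worst-case number of iterations with threshold $\varepsilon$ is*
$$
\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{m-2+o(1)}.
$$
*For $m=2$ it is of exact order $\varepsilon^{-1}$.*
2. *The path lengths are uniformly bounded if $D\le2$ or $\rho<\sqrt3$. They are unbounded if $D\ge3$ and $\rho>\sqrt3$.*

*Proof.* Combine Corollary 1 with Theorem 3. For the last assertion, take $m=3$ in Theorem 3, which gives paths of length at least $ch\log(1/\varepsilon)/\log\log(1/\varepsilon)$. □

## 5. Conclusion

We have strengthened the convergence theorem for the Gaussian MS algorithm to an estimate that is uniform in the data, the sample size and the dimension. For a fixed ratio $\rho$ of data radius to bandwidth, the bound on the number of iterations drops from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ times a power of $\log(1/\varepsilon)$. That power is determined by $\min\{D,\lfloor\rho^2\rfloor\}$. In dimension at least three, $\rho=\sqrt3$ is the threshold for uniformly bounded path length.

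Some questions remain. For $m\ge3$, the upper and lower bounds differ by a power of $\log\log(1/\varepsilon)$. When $\rho^2$ is an integer with $3\le\rho^2\le D$, we only locate the exponent of the logarithm between $\rho^2-3$ and $\rho^2-2$. The constant in (11) comes from a compactness argument and is not explicit. We do not know whether the bound in Theorem 1(b) can be made polynomial in $n$ for fixed $\rho$.

## Appendix

**Proof of Lemma 1.**

By Sard's theorem, almost every $c\in G(Q)$ is a regular value of the restriction of $G$ to every face, and is not the value of $G$ at a vertex. For such $c$, the function $S$ is positive on the compact set $Q\cap\{G=c\}$. Let $\xi$ minimize $\log S(\xi)-\langle\theta,\xi\rangle$ on this set. Since $|\langle\theta,\cdot\rangle|\le m$ on $Q$,
$$
\|\nabla G(\xi)\|\le e^m\psi(c).
$$

Let $\Phi$ be the open face containing $\xi$. Among the coordinates that vary on $\Phi$, choose $a$ with $|\partial_aG(\xi)|$ largest. This derivative is nonzero. The Lagrange conditions are $\partial_bS/S-\theta_b=\lambda\,\partial_bG$ for all varying coordinates $b$. Eliminating $\lambda$ with the equation for $b=a$ gives (6).

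Let $\Gamma=\Gamma(\Phi,a,\theta)$ be the set of solutions of (6) in $\Phi\cap\{\partial_aG\ne0\}$. For fixed $\theta_a$, it is a fiber of the map $(A_b/B)_b$. By the theorems of Sard and Fubini, for almost every $\theta$ all these fibers are regular, and so they are one-dimensional manifolds.

Let $\Gamma^*\subset\Gamma$ be the part where $|\partial_aG|$ is largest among the varying coordinates and $|\partial_aG|\le e^m\psi(G)$. We have shown that the sets $G(\Gamma^*)$ cover almost all of $G(Q)$. On $\Gamma^*$ we have $|dG/ds|\le\sqrt m\,|\partial_aG|$, where $s$ is arc length. The area formula gives
$$
I_\varepsilon(G,Q)\le\sum_{\Phi,a}\int_{\Gamma^*}\frac{|dG/ds|}{\max\{\psi(G),\varepsilon\}}\,ds\le\sqrt m\,e^m\sum_{\Phi,a}\int_\Gamma\min\Big\{1,\frac{|\partial_aG|}{\varepsilon}\Big\}\,ds.
$$

Now use $1\le\sum_i|d\xi_i/ds|$, and apply the area formula to each coordinate $\xi_i$. Only points with $d\xi_i/ds\ne0$ contribute. At these points $\Gamma$ is transverse to the slice, so they are nondegenerate solutions on the slice. □

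**Proof of Lemma 4.**

We may assume $t\le1$. The potential $U(w)=\frac12\int_{-1}^1\log|w-s|\,ds$ is continuous on $\mathbb C$ and satisfies $U\ge U(0)=-1$. The measure $dd^cU$ is the uniform distribution on $[-1,1]$.

The functions
$$
u_b=\frac12\int_{-1}^1\log|A_b-sB|\,ds
$$
are plurisubharmonic and at most $\log(2M)$. Where $B\ne0$, we have
$$
u_b=\log|B|+U(A_b/B)\ge\log|B|-1.
$$
Put $v_b=\max\{u_b,\log t-2\}$. Then $|v_b|\le C\Lambda(t)$, and $v_b=u_b$ on the open set $\Omega=\{|B|>t/2\}$.

For a nonpositive subharmonic function $u$ on the polydisc, the $L^1$ norm on any compact subset is at most $C|u(z_0)|$, uniformly for $z_0\in[-1,1]^l$. This is a standard consequence of the compactness theorem for subharmonic functions [20, §3.2]. Apply it to $u_1-\log(2M)$ and integrate by parts against a cutoff function. It follows that $dd^cu_1$ has mass at most $C\Lambda(|B(z_0)|)$ on the closed polydisc of radius $2$. By Lemma 3, the positive measure
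$$
\mu=dd^cv_2\wedge\dots\wedge dd^cv_l\wedge dd^cu_1
$$
has mass at most $C\Lambda(|B(z_0)|)\Lambda(t)^{l-1}$ on $[-1,1]^l$.

On $\Omega$ the function $\log|B|$ is pluriharmonic, so $\mu=\bigwedge_bdd^cU(A_b/B)$ there. The product $\bigwedge_bdd^cU(w_b)$ is the uniform distribution on $[-1,1]^l$, as one sees by smoothing $U$ and passing to the locally uniform limit. Wherever the map $(A_b/B)_b$ is locally biholomorphic in $\Omega$, the measure $\mu$ is therefore the pullback of this distribution.

Let $Y$ be the set of points of $[-1,1]^l$ at which $|B|\ge t$ and this map has an invertible Jacobian. Splitting $Y$ into countably many Borel sets on which the map is injective shows that the expected number of solutions equals $\mu(Y)$. □

**Proof of Lemma 5.**

Choose $\xi^0\in X$ with $\|\nabla G(\xi^0)\|\ge\kappa$. After a rotation, $\nabla G(\xi^0)$ is parallel to $(1,\dots,1)$. Then $|\partial_aG(\xi^0)|\ge\kappa/\sqrt m$ for every $a$. Since $X\subset Q$, it suffices to bound $I_\varepsilon(G,Q)$.

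By Cauchy's estimates, the functions $A_b$ and $B$ in (6) are bounded on the polydisc of radius $3$ by a constant $M_1=M_1(m,M)$. At real points, $|B|\ge|\partial_aG|^3$.

Let $N_\omega(u,t)$ be the mean, over $\theta\in Q$, of the number of points of $Z(\omega,u,\theta)$ with $|\partial_aG|\ge t$. We claim that
$$
\int_{-1}^1N_\omega(u,t)\,du\le C\Lambda(t)^{m-2}. \tag{16}
$$
Put $l=\dim\Phi-1$. For $l=0$ the claim is trivial. Otherwise we fix $\theta_a$ and apply Lemma 4 on each slice, with $t^3$ in place of $t$. Note that $\Lambda(t^3)\le3\Lambda(t)$.

If $\Phi$ is a proper face, then $l\le m-2$. Take for $z_0$ any point of the slice with $|B|\ge t^3$. If there is no such point, the count is zero. In both cases $N_\omega(u,t)\le C\Lambda(t)^l$.

If $\Phi$ is the interior, then $l=m-1$. Take for $z_0$ the point obtained from $\xi^0$ by replacing its $i$th coordinate with $u$, and let $\beta(u)$ be the value of $B$ there. We get
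$$
N_\omega(u,t)\le C\Lambda(|\beta(u)|)\,\Lambda(t)^{m-2}.
$$
The function $\beta$ is holomorphic and bounded by $M_1$ on $|u|<3$, and $|\beta(\xi^0_i)|\ge(\kappa/\sqrt m)^3$.

By the Riesz decomposition, $\log(M_1/|\beta|)$ is the sum of a nonnegative harmonic function and of the Green functions of the disc with poles at the zeros of $\beta$. The integral of each summand over $[-1,1]$ is at most an absolute constant times its value at $\xi_i^0$. For the harmonic term and for poles of modulus at least $2$, this is Harnack's inequality. For the other poles, the integral is bounded above and the value is bounded below. Hence $\int_{-1}^1\Lambda(|\beta(u)|)\,du\le C$, and (16) follows.

Finally, $\min\{1,x/\varepsilon\}=\int_0^1\mathbf 1\{x\ge\varepsilon v\}\,dv$ for $x\ge0$. Averaging Lemma 1 over $\theta$ and using (16), we get
$$
I_\varepsilon(G,Q)\le C\int_0^1\Lambda(\varepsilon v)^{m-2}dv\le C\Lambda(\varepsilon)^{m-2}\int_0^1\big(1+\log(1/v)\big)^{m-2}dv.
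$$
The last integral is finite. □

**Proof of Lemma 6.**

Extend the inner product bilinearly to complex vectors, keeping the Hermitian norm. For $\|z\|\le1/(2\rho)$,
$$
\Big|\int e^{\langle x,z\rangle}d\nu_p-1\Big|\le e^{1/2}-1<\frac23.
$$
Thus $F$ and $T$ extend holomorphically to the complex ball of that radius about $p$. On this ball $F$, $T$, $T'$ and $T''$ are bounded in terms of $\rho$. Choose $r_1\le1/(8\rho)$, depending only on $m$ and $\rho$, so that
$$
\|T'(p+z)-T'(p)\|\le(1-q)/2\qquad(\|z\|\le2r_1).
$$
Put $t_0=(1-q)r_1/4$ and $r=r_1/(20\sqrt m)$.

Let $\Pi$ be the projection on $V^\perp$. For complex $\xi$ with $\|\xi\|<r_1/2$, consider
$$
\Theta_\xi(\eta)=\Pi\big(T(p+\xi+\eta)-p\big)
$$
on the ball $\|\eta\|\le r_1$ of the complexification of $V^\perp$. By (10), this map is Lipschitz with constant $(1+q)/2$. Since $\Pi T'(p)\xi=0$,
$$
\|\Theta_\xi(0)\|\le t_0+\frac{1-q}2\|\xi\|\le\frac{1-q}2\,r_1.
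$$
So $\Theta_\xi$ is a contraction of the ball into itself. Its fixed point $\eta(\xi)$ is the uniform limit of the iterates of $0$. It is therefore holomorphic in $\xi$, and real for real $\xi$.

The fixed point equation says that $\Pi\nabla F(\sigma(\xi))=0$. The chain rule then gives $\nabla G=(\nabla F)\circ\sigma$. The remaining bounds in (i) follow from the bound on $F$ and Cauchy's estimates.

For (ii), write $y=p+\xi+\eta$ with $\eta\in V^\perp$. Then $\Theta_\xi(\eta)-\eta=\Pi\nabla F(y)$, so the contraction property gives
$$
\|y-\sigma(\xi)\|=\|\eta-\eta(\xi)\|\le\frac{2t}{1-q}.
$$
By (3), $\nabla F$ is Lipschitz, so $\|\nabla F\|\le Ct$ on the segment from $y$ to $\sigma(\xi)$. The other two inequalities follow. □

**Proof of Lemma 7.**

We first show that, for $\nu\in\mathcal P$, the fixed point set of $T$ contains no $m$-disc. By an $m$-disc we mean a continuous injective image of an $m$-dimensional ball.

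Suppose that it contains one. Let $\Sigma$ be the set of fixed points each of whose neighborhoods contains an $m$-disc of fixed points. This is a nonempty closed subset of $\mathcal K$, so it is compact.

Apply Lemma 6 at a point $p\in\Sigma$. By part (ii), every fixed point near $p$ has the form $\sigma(\xi)$ with $\nabla G(\xi)=0$. A nearby $m$-disc of fixed points thus projects injectively to $V$. By invariance of domain, $\nabla G$ vanishes on an open set, and hence identically. So every real point $\sigma(\xi)$ is fixed, and near $p$ the set $\Sigma$ coincides with the graph parametrized by $\sigma$. It follows that $\Sigma$ is a compact smooth $m$-manifold without boundary.

Choose $p\in\Sigma$ of largest norm. It is nonzero and orthogonal to the tangent space of $\Sigma$ at $p$. Let $\pi$ be the orthogonal projection on the $(m+1)$-dimensional space spanned by $p$ and this tangent space. If $y\in\Sigma$ and $\pi y=p$, then $y=p$, because $\|y\|\le\|p\|$. Also $\pi|_\Sigma$ is an immersion at $p$. By compactness, $\pi(\Sigma)$ is near $p$ a smooth hypersurface that is covered exactly once.

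The mod $2$ winding number of $\pi|_\Sigma$ [21, Ch. 2] changes across this hypersurface. It therefore equals $1$ on some nonempty open set $\Omega$.

For each $j$, let $T^j$ be the $j$th iterate of $T$. The map
$$
[0,1]\times\Sigma\ni(t,y)\longmapsto\pi T^j(ty)
$$
is a homotopy from a constant map to $\pi|_\Sigma$. By the homotopy invariance of the winding number, its image contains $\Omega$. On the other hand, (10) says that $T$ multiplies $(m+1)$-dimensional volumes by at most $q^{m+1}$. So this image has volume at most $Cq^{(m+1)j}$, which tends to zero. This contradiction shows that there is no $m$-disc of fixed points.

Now suppose that the lemma is false. Then there are measures $\nu_l\in\mathcal P$, with maps $T_l$ and with maps $\sigma_l$ from Lemma 6, such that
$$
\max_{\|\xi\|\le r}\|T_l(\sigma_l(\xi))-\sigma_l(\xi)\|\to0.
$$
Here each space $V$ is identified isometrically with $\mathbb R^m$.

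The maps $T_l$ take values in $\mathcal B$, so the distance from $\sigma_l(\xi)$ to $\mathcal B$ tends to zero uniformly. They are also $\rho^2$-Lipschitz, so by (9) the distance from $\sigma_l(\xi)$ to $\mathcal K$ tends to zero uniformly. Moreover,
$$
\|\xi-\xi'\|\le\|\sigma_l(\xi)-\sigma_l(\xi')\|\le K\|\xi-\xi'\|.
$$
By the Arzelà–Ascoli theorem, a subsequence of $\sigma_l$ converges uniformly to a continuous injective map $\sigma$. Along a further subsequence, $\nu_l$ converges to some $\nu\in\mathcal P$, with map $T$.

For fixed $y$ and $v$, the functions $e^{\langle x,y\rangle}$ and $\langle x,v\rangle e^{\langle x,y\rangle}$ are weakly continuous on $\mathcal B$. Hence $\langle T_l(y),v\rangle\to\langle T(y),v\rangle$. Together with the common Lipschitz bound, this gives $T\circ\sigma=\sigma$. So $T$ has an $m$-disc of fixed points, which is impossible. □

## References

[1] K. Fukunaga, L. D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. on Information Theory*, vol. 21, pp. 32–40, 1975.

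[2] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 17, pp. 790–799, 1995.

[3] D. Comaniciu, P. Meer, "Mean shift: a robust approach toward feature space analysis," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 24, pp. 603–619, 2002.

[4] Y. Aliyari Ghassabeh, "On the convergence of the mean shift algorithm with the Gaussian kernel," manuscript. See also "A sufficient condition for the convergence of the mean shift algorithm with Gaussian kernel," *Journal of Multivariate Analysis*, vol. 135, pp. 1–10, 2015.

[5] X. Li, Z. Hu, F. Wu, "A note on the convergence of the mean shift," *Pattern Recognition*, vol. 40, pp. 1756–1762, 2007.

[6] R. Yamasaki, T. Tanaka, "Properties of mean shift," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 42, 2020.

[7] R. Yamasaki, T. Tanaka, "Convergence analysis of mean shift," arXiv:2305.08463, 2023.

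[8] S. Pal, "Convergence and clustering analysis for mean shift with radially symmetric, positive definite kernels," arXiv:2506.19837, 2025.

[9] H. Wang, "On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE," preprint, 2026.

[10] C. Améndola, J. I. Rodriguez, "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite," arXiv:2608.28558, 2026.

[11] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334, 2026.

[12] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," *Mathematical Programming*, vol. 202, 2023.

[13] D. D'Acunto, K. Kurdyka, "Bounds for gradient trajectories and geodesic diameter of real algebraic sets," *Bulletin of the London Mathematical Society*, vol. 38, 2006.

[14] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, "Characterizations of Łojasiewicz inequalities and applications," arXiv:0802.0826, 2008.

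[15] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, vol. 264, 1983.

[16] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[17] J.-P. Demailly, *Complex Analytic and Differential Geometry*, Institut Fourier, 2012.

[18] Y. Li, J. S. Muldowney, "On Bendixson's criterion," *Journal of Differential Equations*, vol. 106, 1993.

[19] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optimization Methods and Software*, vol. 28, 2013.

[20] L. Hörmander, *Notions of Convexity*, Birkhäuser, 1994.

[21] V. Guillemin, A. Pollack, *Differential Topology*, Prentice-Hall, 1974.
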